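# The Approximation Threshold of the Time-Dependent TSP with Bounded Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the time-dependent traveling salesman problem (TDTSP), the speed on a road depends on the time of day. If congestion slows each road by a factor of at most $\lambda$, then an $\alpha$-approximate tour for the free-flow travel times is an $\alpha\lambda$-approximate solution. We prove that this guarantee, which uses no traffic data, is the best possible. Unless $\mathcal P=\mathcal{NP}$, for every fixed $\lambda$ the approximation threshold of the TDTSP is exactly $\lambda$ times that of the static TSP. This holds for symmetric metrics, asymmetric metrics, planar graphs, and trees. The lower bound uses periodic travel times that satisfy the FIFO property and the triangle inequality, and it persists if the algorithm may use several vehicles and choose their departure times. We also show that traffic data do help if traffic changes slowly. On undirected networks that can be crossed in $\rho$ traffic periods, a vehicle that is faster by a factor of $O(\rho\log(1+\lambda/\rho))$ can be routed in polynomial time to finish no later than the period in which an optimal tour ends. Unless $\mathcal P=\mathcal{NP}$, this speed-up is optimal up to a constant factor for all fixed $\lambda,\rho\ge 1$.

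**Keywords:** traveling salesman problem; time-dependent travel times; hardness of approximation; resource augmentation

## 1. Introduction

The metric traveling salesman problem (TSP) can be approximated within a constant factor even for asymmetric distances [1], and it has approximation schemes on planar graphs [2] and in the Euclidean plane [3]. These results assume fixed travel times. In a city, travel times change during the day, and one would like to exploit this by using each road when it is clear.

Hansknecht, Joormann, and Stiller [4] gave two results on the approximability of the resulting time-dependent TSP (TDTSP). In general, it has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$. If no travel time exceeds $\lambda$ times its minimum, however, an $\alpha$-approximation for the static problem yields an $\alpha\lambda$-approximation. The second case is the realistic one, and their experiments use $\lambda=3$. Its algorithm discards the traffic data altogether. This leaves open whether an efficient algorithm can obtain a better guarantee by using them.

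We show that it cannot. We prove the converse of their bound: for $\alpha\geq 1$, any $\alpha\lambda$-approximation for the TDTSP yields an $(\alpha+\varepsilon)$-approximation for the static TSP, and any ratio below $\lambda$ implies $\mathcal P=\mathcal{NP}$. The loss due to routing and the loss due to congestion therefore multiply exactly. This determines the threshold of the TDTSP in terms of the static threshold, even where the latter is unknown. On trees and planar graphs, the threshold is $\lambda$. In particular, a depth-first traversal of a tree has the best possible worst-case guarantee.

In our hard instances, traffic changes many times while a vehicle crosses the network. Our second result shows that this is necessary. If an undirected network can be crossed within one traffic period, then a vehicle needs to be faster by a factor of only $O(\log(1+\lambda))$, instead of $\lambda$, to keep up with an optimal tour. We determine the whole transition between these regimes up to a constant factor.

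### 1.1. Preliminaries

A *network* is a strongly connected graph $G=(V,E)$ with at least two vertices, a source $s$, and lengths $\ell_e>0$. Its edges, called *roads*, are two-way or one-way. It is *undirected* if all roads are two-way. A *tour* is a closed walk from $s$ that visits every vertex. The static TSP asks for a tour of minimum length $\operatorname{tsp}(G)$.

We use the speed model of [5]. Time is divided into *periods* of length $\tau$. A *$\lambda$-instance* specifies a speed $\nu_e(\theta)\in[1/\lambda,1]$ for each road $e$, constant on each period. The speeds are listed for $m$ periods, which form a *day* of length $T=m\tau$, and they repeat daily. All data and fixed parameters are rational. A vehicle with *speed-up* $\sigma$ that enters $e$ at time $\theta$ reaches its other end at the time $\theta'$ given by

$$\sigma\int_\theta^{\theta'}\nu_e(t)\,dt=\ell_e .$$

Unless stated otherwise, $\sigma=1$. The TDTSP asks for a tour that departs at time $0$ and returns as early as possible. Its optimal value is denoted by $\mathrm{OPT}$.

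Entering a road later never leads to an earlier arrival. This is the first-in-first-out (FIFO) property, and it means that we may allow waiting at vertices. Fastest travel times between vertices also satisfy the time-dependent triangle inequality, so the problem is equivalent to the Hamiltonian version on the complete graph considered in [4]. Remark 1 treats the discrete time used there.

Our lower bounds allow more general solutions. A *$\sigma$-plan* is a finite collection of closed walks from $s$ that together visit every vertex. Each walk has its own departure time and is driven with speed-up $\sigma$. The *cost* of the plan is the sum of their durations.

A class $\mathcal G$ of graphs is *closed* if it contains the single two-way edge and is closed under gluing two graphs at one vertex. Examples are trees, undirected planar graphs, all undirected graphs (the metric TSP), and all graphs (the metric asymmetric TSP). Let $\alpha(\mathcal G,\lambda)$ be the infimum of the ratios of polynomial-time approximation algorithms for $\lambda$-instances on $\mathcal G$. The static threshold is $\alpha(\mathcal G):=\alpha(\mathcal G,1)$.

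Since $\mathrm{OPT}\ge\operatorname{tsp}(G)$, an $\alpha$-approximate static tour driven with speed-up $\sigma$ takes time at most

$$\frac{\alpha\lambda}{\sigma}\cdot\mathrm{OPT}. \tag{1}$$

For $\sigma=1$, this is the bound of [4] (Theorem 2).

### 1.2. Related Work

Cordeau et al. [6] derive bounds for the TDTSP from an auxiliary static instance, whose solution is optimal if all roads share one congestion pattern. The survey [7] records both approximability results of [4]. The hardness proof in [4] makes all roads slow after a deadline. Combined with the APX-hardness of the TSP, this idea gives a lower bound of order $\lambda$ with a small constant, which disappears under a constant speed-up. We are not aware of an earlier tight bound for any $\lambda>1$.

The closest hardness results concern orienteering with time windows. Garg et al. [8] prove a superconstant lower bound on trees with several windows per customer. Zhao and Xiao [9] rule out constant ratios even for single windows, by associating nested time blocks with subtrees. Our construction has the same outline. To obtain an exact threshold, we need two further properties. The good tour must serve *all* customers and be almost as short as the static optimum. The upper bound on what other tours can serve must survive additional speed, days, and vehicles.

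Our basic set system combines Feige's reduction for maximum coverage [10], in a form close to that of [11], with the label shifts used for combinatorial auctions by Khot et al. [12]. Composing a covering problem over the levels of a tree and analyzing it as a branching process is an idea from the work of Halperin and Krauthgamer [13] on group Steiner trees. The last step of our proof runs a self-reduction with a possibly faulty SAT solver, in the spirit of [14].

Speed-up has been studied for routing with time windows [15]. Our algorithm uses greedy covering with group constraints [16]. The problem it solves resembles scheduling on unrelated machines with setup times, whose approximability is logarithmic in the instance size [17]. Our bound is independent of that size.

### 1.3. Structure of This Paper

Section 2 determines the approximation threshold and extends the lower bound of $\lambda$ to Euclidean instances. Section 3 gives the algorithm for slowly changing traffic and a matching lower bound. Section 4 concludes. Appendix A derives the basic set system from Label Cover.

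## 2. Complexity

Our main theorem is the converse of (1).

**Theorem 1.** *Let $\mathcal G$ be a closed class, and fix $\lambda,\sigma\ge1$ and $\beta>0$. Suppose that a polynomial-time algorithm computes, for every $\lambda$-instance on $\mathcal G$, a $\sigma$-plan of cost at most $\beta\cdot\max\{\mathrm{OPT},T\}$.*

*(a) If $\beta\sigma<\lambda$, then $\mathcal P=\mathcal{NP}$.*

*(b) If $\beta\sigma\ge\lambda$, then for every $\varepsilon>0$ the static TSP on $\mathcal G$ has a polynomial-time $(\beta\sigma/\lambda+\varepsilon)$-approximation.*

An ordinary $\beta$-approximation satisfies the hypothesis with $\sigma=1$. Together with (1) and [2], this gives the following.

**Corollary 1.** *Unless $\mathcal P=\mathcal{NP}$, every closed class $\mathcal G$ and every $\lambda\ge1$ satisfy*

$$\alpha(\mathcal G,\lambda)=\lambda\cdot\alpha(\mathcal G).$$

*In particular, the threshold equals $\lambda$ on trees and on undirected planar graphs.*

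To prove the theorem, we attach many copies of a static network to a tree, and we encode a Boolean formula in the times at which the copies are free of congestion. If the formula is satisfiable, one tour reaches every copy at the right time. Otherwise, every plan of moderate cost finds almost all copies congested.

### 2.1. The Construction

We begin with an allocation problem in which *shifts* $i\in I$ are assigned to *branches* $a\in A$.

**Lemma 1.** *For every fixed $\delta>0$, a Boolean formula $\varphi$ can be transformed in polynomial time into finite sets $A,I,U$, an integer $k$ with $|I|=k|A|$, and sets $S(a,i)\subseteq U$ of size $|U|/k$ for $a\in A$ and $i\in I$, with the following properties.*

*(a) If $\varphi$ is satisfiable, there is a map $g\colon I\to A$ such that, for every $a\in A$, the sets $S(a,i)$ with $g(i)=a$ cover $U$.*

*(b) If $\varphi$ is unsatisfiable, then for all $a\in A$ and $J\subseteq I$, the sets $S(a,i)$ with $i\in J$ leave at least a fraction $\exp(-|J|/k)-\delta$ of $U$ uncovered.*

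The proof is given in Appendix A. In case (b), an element escapes about as often as if it were covered a Poisson number of times. Nesting the system will therefore produce something like a critical branching process, which dies out.

The construction takes the system of Lemma 1, a static network $G_0$, a time allowance $L>0$, positive integers $H$ and $R$, and a number $\Gamma>0$. Set

$$\tau_H:=(|U|/k)^H L,\qquad \tau_{h-1}:=|I|\,(R+2\lceil\Gamma\rceil)\,\tau_h\quad(h=H,\dots,1).$$

The period length is $\tau:=\tau_H$, and the day length is $T:=\tau_0$.

*Hubs.* For $0\le h\le H$, each sequence $(a_1,\dots,a_h)\in A^h$ is a vertex, called a *hub of level $h$*. The hub of level $0$ is the source $s$. For $h\geq1$, the hub $(a_1,\dots,a_h)$ is joined to its parent $(a_1,\dots,a_{h-1})$ by a two-way road of length $\Gamma\tau_h$, whose speed is always $1$.

*Sites.* For each sequence $z=(a_j,u_j,r_j)_{j=1}^H\in(A\times U\times[R])^H$, where $[R]=\{1,\dots,R\}$, we add a copy of $G_0$, called the *site* $z$. Its source is identified with the hub $(a_1,\dots,a_H)$. The *district* of a hub is the subnetwork formed by that hub and all hubs and sites below it. The number $N=(|A||U|R)^H$ of sites satisfies

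$$NL=(R|I|)^H\tau_H,\qquad T=\Bigl(1+\frac{2\lceil\Gamma\rceil}{R}\Bigr)^H NL. \tag{2}$$

*Slots.* Every day is a *slot of level $0$*. A slot of level $h-1$ is divided into $|I|$ equal parts, one for each shift $i\in I$. Each part consists of a transfer interval of length $\lceil\Gamma\rceil\tau_h$, then $R$ consecutive slots of level $h$ and length $\tau_h$, and then a second transfer interval of the same length as the first. A slot of level $h$ thus has a *type* $(i_j,r'_j)_{j=1}^h\in(I\times[R])^h$, which records its position within the day. Slots on different days are regarded as different.

*Speeds.* A slot of type $(i_j,r'_j)_{j=1}^h$ *matches* the site $z$ if

$$r'_j=r_j\quad\text{and}\quad u_j\in S(a_j,i_j)\qquad\text{for all } j\le h.$$

The roads of $z$ have speed $1$ during the slots of level $H$ that match $z$, and speed $1/\lambda$ at all other times.

For fixed $\delta,H,R,\Gamma$, this $\lambda$-instance can be built in polynomial time. Its graph belongs to every closed class that contains the graph of $G_0$.

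### 2.2. Satisfiable and Unsatisfiable Formulas

**Lemma 2.** *If $\varphi$ is satisfiable and $\operatorname{tsp}(G_0)\le L$, then $\mathrm{OPT}\le T$.*

**Proof.** Let $g$ be as in Lemma 1(a). We describe a tour for the first day. It begins and ends each slot of type $(i_j,r'_j)_{j=1}^h$ at the hub $(g(i_1),\dots,g(i_h))$.

If $h<H$, the tour handles the part of the slot belonging to shift $i$ as follows. It descends to the child with last coordinate $g(i)$ during the first transfer interval, handles the $R$ subslots recursively, and returns during the second transfer interval.

If $h=H$, the slot matches exactly $(|U|/k)^H$ sites at the current hub. The tour traverses each of them at speed $1$, which takes total time at most $(|U|/k)^HL=\tau_H$.

Given a site $(a_j,u_j,r_j)_j$, choose shifts $i_j$ with $g(i_j)=a_j$ and $u_j\in S(a_j,i_j)$. The site is traversed in the slot of type $(i_j,r_j)_j$. Hence all vertices are visited. $\square$

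We say that a plan *misses* a site if none of its walks is on a road of that site during a matching slot of level $H$. A missed site must still be traversed, but only under full congestion.

**Lemma 3.** *Let $\varphi$ be unsatisfiable, let $\sigma>0$, and put $\kappa:=\max\{1,\sigma/\Gamma\}$. Suppose that $\sigma\le\Gamma$ or $H=1$. Then the fraction of sites missed by a $\sigma$-plan of cost $C$ is at least*

$$\exp\Bigl(-\frac{2\kappa}{H+1}\cdot\frac{C}{NL}\Bigr)-H\delta .$$

**Proof.** *Step 1: One level.* Let $Q$ be a multiset of triples in $I\times[R]\times A$, and choose $(a,u,r)\in A\times U\times[R]$ uniformly at random. Let $Y_Q$ be the number of triples $(i,r',a')\in Q$ with $r'=r$, $a'=a$, and $u\in S(a,i)$. We claim that, for all $x\in[0,1]$,

$$\mathbb E\bigl[(1-x)^{Y_Q}\bigr]\ \ge\ \exp\Bigl(-\frac{x|Q|}{R|I|}\Bigr)-\delta, \tag{3}$$

where $0^0=1$. Keep each member of $Q$ independently with probability $x$, and let $J$ be the set of shifts $i$ for which a copy of $(i,r,a)$ is kept. The left side of (3) is the probability that $u$ lies in no set $S(a,i)$ with $i\in J$. Since $u$ is independent of $(a,J)$, Lemma 1(b) bounds this probability from below by $\mathbb E[\exp(-|J|/k)]-\delta$. We have $\mathbb E|J|\le x|Q|/(R|A|)$ and $|I|=k|A|$, so Jensen's inequality gives (3).

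*Step 2: Counting visits.* For $1\le h\le H$, a *visit of level $h$* consists of a walk of the plan, a slot of level $h$, and a hub of level $h$, such that the walk is in the district of the hub at some time during the slot. For $h\ge2$, its *parent* is the visit formed by the same walk, the enclosing slot, and the parent hub.

Consider a maximal stay of a walk in a district of level $1$, and let $t$ be its duration. The stay meets at most $t/\tau_1+2$ slots of level $1$. Together with the trips from and to $s$, it takes time $t+2\Gamma\tau_1/\sigma$. Since

$$\frac{t}{\tau_1}+2\le\frac{\kappa}{\tau_1}\Bigl(t+\frac{2\Gamma\tau_1}{\sigma}\Bigr),$$

summing over all stays shows that there are at most $\kappa C/\tau_1$ visits of level $1$.

If $H>1$, then $\sigma\le\Gamma$. Moving between two districts of level $h$ then takes time at least $2\Gamma\tau_h/\sigma>\tau_h$, so a walk meets at most one of them during a slot of level $h$. Consequently, every visit has at most $R|I|$ children.

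*Step 3: The branching process.* Choose a site $z=(a_j,u_j,r_j)_j$ uniformly at random. A visit of level $h$ *fits* $z$ if its slot matches $z$ and its hub is $(a_1,\dots,a_h)$. Let $Z_h$ be the number of such visits. This number depends only on the first $h$ triples of $z$. If $Z_H=0$, then $z$ is missed.

Label each visit by $(i,r',a')$, where $(i,r')$ is the last entry of its slot type and $a'$ is the last coordinate of its hub. Let $1\le h<H$, condition on the first $h$ triples of $z$, and let $Q$ be the multiset of labels of the children of the $Z_h$ fitting visits. Then $Z_{h+1}=Y_Q$, evaluated at $(a_{h+1},u_{h+1},r_{h+1})$, and $|Q|\le R|I|Z_h$. By (3),

$$\mathbb E\bigl[(1-x)^{Z_{h+1}}\bigr]\ \ge\ \mathbb E\bigl[\exp(-xZ_h)\bigr]-\delta. \tag{4}$$

Define $x_0:=1$ and $x_{j+1}:=1-\exp(-x_j)$. Applying (4) successively for $h=H-1,\dots,1$ gives

$$\Pr[Z_H=0]=\mathbb E\bigl[(1-x_0)^{Z_H}\bigr]\ \ge\ \mathbb E\bigl[(1-x_{H-1})^{Z_1}\bigr]-(H-1)\delta .$$

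Now apply (3) to the labels of all visits of level $1$. There are at most $\kappa C/\tau_1$ of them, and $R|I|\tau_1\ge NL$ by (2). Hence

$$\Pr[Z_H=0]\ \ge\ \exp\Bigl(-x_{H-1}\frac{\kappa C}{NL}\Bigr)-H\delta .$$

Finally, $1-\exp(-x)\le 2x/(2+x)$ for $x\ge0$. Thus $1/x_{j+1}\ge1/x_j+1/2$, and $x_{H-1}\le2/(H+1)$. $\square$

A site meets the rest of the network in a single vertex. The parts of a plan inside a site can therefore be concatenated into a tour of $G_0$, which we call an *induced tour*. If a $\sigma$-plan of cost $C$ misses a fraction $p$ of the sites and its shortest induced tour has length $\ell^*$, then

$$C\ \ge\ pN\cdot\frac{\lambda\ell^*}{\sigma}. \tag{5}$$

### 2.3. From Time-Dependent to Static Tours

**Proof of Theorem 1.** Let $\eta\in(0,1)$ be a small rational constant. Set

$$H:=\lceil8\beta/\eta\rceil,\qquad \delta:=\frac{\eta}{2H},\qquad \Gamma:=\lceil\sigma\rceil,\qquad \beta':=\frac{1+\eta}{1-\eta}\cdot\frac{\beta\sigma}{\lambda}.$$

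By (2), we can choose a constant $R$ such that $T\le(1+\eta)NL$.

Consider the following polynomial-time procedure $\mathrm{TEST}(\varphi,G_0,L)$. It builds the instance of Section 2.1, runs the assumed algorithm, and records the shortest induced tour. It accepts if the cost of the plan is at most $\beta T$. It has two properties.

1. If $\varphi$ is satisfiable and $\operatorname{tsp}(G_0)\le L$, then it accepts.
2. If $\varphi$ is unsatisfiable and it accepts, then the recorded tour has length at most $\beta'L$.

The first follows from Lemma 2. For the second, we have $C\le(1+\eta)\beta NL\le2\beta NL$ and $\kappa=1$. Lemma 3 gives

$$p\ge1-\frac{4\beta}{H+1}-H\delta\ge1-\eta,$$

and (5) yields $\ell^*\le\beta'L$.

(a) Choose $\eta$ such that $\beta'<1$. Let $G_0$ be a single road of length $1$, and let $L=2$. No tour of $G_0$ has length at most $\beta'L$. Thus $\mathrm{TEST}$ accepts exactly the satisfiable formulas.

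(b) Let $G_0$ be a static network in $\mathcal G$ with $n$ vertices and diameter $\Delta\le\operatorname{tsp}(G_0)$. We may represent its tours by cyclic vertex orders, with consecutive vertices joined by shortest paths. Truncating all lengths at $\Delta$ preserves distances. Rounding them up to multiples of $\eta\Delta/n^2$ then lengthens each cyclic order by at most $\eta\Delta$. At the loss of a factor $1+\eta$, we may therefore assume that the lengths are integers bounded by a polynomial in $n$.

For every possible integer value $L$ of $\operatorname{tsp}(G_0)$, we try to build a vertex order of length at most $L$, one vertex at a time. This takes at most $n^2$ questions of the form "can this prefix be extended to an order of length at most $L$?" We translate each question into a formula $\varphi$ by the Cook–Levin theorem and answer it by $\mathrm{TEST}(\varphi,G_0,L)$. If no extension is accepted, we abandon this value of $L$. In the end, we return the shortest tour that was completed by a search or recorded by a call of $\mathrm{TEST}$.

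Consider $L=\operatorname{tsp}(G_0)$. If all answers are correct, the search produces an optimal tour. Otherwise, by property 1, some unsatisfiable formula is accepted. By property 2, that call records a tour of length at most $\beta'L$. Since $\beta'\ge1$, the overall ratio is at most $(1+\eta)\beta'$. This is at most $\beta\sigma/\lambda+\varepsilon$ for small $\eta$. $\square$

**Remark 1 (Discrete Time).** In [4], travel times are integers $c_{vw}(\theta)$ on a complete graph, given for integer times up to a horizon. Theorem 1 also holds for ordinary $\beta$-approximations in that model.

All lengths and interval boundaries in the proof are polynomially bounded integers. Multiply them by the denominator of $\lambda$, and let $c_{vw}(\theta)$ be the fastest travel time from $v$ to $w$, rounded up. The FIFO property and the triangle inequality are preserved, and $d\le c\le\lambda d$ for the free-flow metric $d$. The tour of Lemma 2 reaches vertices at integer times, so visiting them in order of first appearance takes time at most $T$ under $c$. Conversely, each tour under $c$ gives a walk with waiting of the same duration. Thus both properties of $\mathrm{TEST}$ remain valid.

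We may also set all speeds to $1$ from time $\lambda|V|\max_{v,w}d(v,w)$ on, when every Hamiltonian tour has ended. Then $\min_\theta c_{vw}(\theta)=d(v,w)$, so the static underestimator used in [4] is exactly $d$.

**Remark 2 (Dual Bounds).** For $\sigma=1$ and $\beta<\lambda$, the proof of (a) shows that it is $\mathcal{NP}$-hard to distinguish $\mathrm{OPT}\le T$ from $\mathrm{OPT}>\beta T$ on trees. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time computable lower bound therefore has a smaller worst-case gap on trees than the free-flow tour length. By Remark 1, this includes the time-expanded linear programs of [4], with cycles of any fixed length eliminated and with any polynomially separable valid inequalities.

### 2.4. Euclidean Instances

Euclidean networks are not covered by Theorem 1, but the construction can be laid out in the plane.

**Theorem 2.** *Fix $1\le\beta<\lambda$. It is $\mathcal{NP}$-hard to distinguish $\mathrm{OPT}\le T$ from $\mathrm{OPT}>\beta T$ for $\lambda$-instances on complete graphs whose vertices are integer points of the plane and whose lengths are the Euclidean distances.*

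The factor $\lambda$ is tight by (1) and [3].

**Proof.** Choose $\eta\in(0,1)$ with $(1-\eta)\lambda>(1+\eta)^2\beta$. Take $H$ and $\delta$ as in Section 2.3, let $\Gamma:=\lceil3\lambda|A|\rceil$, and choose $R$ with $T\le(1+\eta)NL$. Here $|A|$ is a constant by Appendix A. Let $q\ge2\lambda N/\eta$ be the least even integer for which $\lambda q$ is an integer, and put $L:=q^2+2\lambda Nq\le(1+\eta)q^2$.

We keep the slots and the matching relation. Each site is now a $q\times q$ unit grid, which has a Hamiltonian cycle of length $q^2$. Place the grids from left to right on the horizontal axis, in lexicographic order of $(a_1,\dots,a_H)$. Leave a gap of $1$ between consecutive grids with the same sequence, and a gap of $2\tau_h$ if their sequences first differ in coordinate $h$. Roads within a site have the speeds defined in Section 2.1. All other roads have speed $1/\lambda$. The district of $(a_1,\dots,a_h)$ is the subgraph induced by the grids with this prefix, and its hub is its lower left point.

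A district of level $H$ has width at most $Nq\le\tau_H$. By induction, a district of level $h-1$ has width at most $3|A|\tau_h\le\Gamma\tau_h/\lambda\le\tau_{h-1}$. Thus the transfer intervals suffice for moving between a hub and its children, and a matching site can be served from its hub in time $L$. If $\varphi$ is satisfiable, the proof of Lemma 2 gives $\mathrm{OPT}\le T$.

Let $\varphi$ be unsatisfiable, and suppose that a tour has duration $C\le\beta T$. Districts of level $h$ are at distance at least $2\tau_h$, so the tour meets at most one of them per slot of level $h$. The $j$th slot of level $1$ starts no earlier than $j\tau_1$, so there are at most $C/\tau_1$ visits of level $1$. These are the two conclusions of Step 2 in Lemma 3, with $\kappa=1$. Steps 1 and 3 are unchanged, so at least $(1-\eta)N$ sites are missed. Each vertex of a missed site is entered by a road of length at least $1$ that is driven at speed $1/\lambda$. Therefore

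$$C\ge(1-\eta)\lambda Nq^2>(1+\eta)^2\beta Nq^2\ge\beta T,$$

a contradiction. $\square$

## 3. An Algorithm for Slowly Changing Traffic

In this section, networks are undirected. Let $d_j$ be the shortest-path metric of the travel times obtained by freezing all speeds at their values in period $j$. An instance has *span* at most $\rho$ if $d_j(v,w)\le\rho\tau$ for all $j,v,w$. A tour that departs at time $0$, possibly with a speed-up, is *punctual* if it returns by time $\lceil\mathrm{OPT}/\tau\rceil\,\tau$. Define

$$\Phi(\lambda,\rho):=\rho\,\ln\Bigl(1+\frac{\lambda}{\rho}\Bigr).$$

This function equals $\ln(1+\lambda)$ for $\rho=1$ and tends to $\lambda$ as $\rho\to\infty$.

**Theorem 3.** *Fix $\lambda,\rho\ge1$ and a speed-up $\sigma>0$, and consider undirected $\lambda$-instances of span at most $\rho$.*

*(a) If $\sigma\ge61\,\Phi(\lambda,\rho)$, a punctual tour can be found in polynomial time.*

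*(b) If $\sigma<\Phi(\lambda,\rho)/38$, no polynomial-time algorithm always finds one, even on trees, unless $\mathcal P=\mathcal{NP}$.*

### 3.1. The Upper Bound

The *orienteering problem* asks, given a metric, nonnegative vertex weights, and a budget, for a path of maximum weight whose length is within the budget. It has a polynomial-time $4$-approximation: the ratio $3$ is obtained in [18] for unit weights, and the usual rounding extends this to arbitrary weights with an arbitrarily small loss.

Covering all vertices by repeated orienteering would cost a factor of $\log|V|$. We instead weight the vertices by a spanning tree and stop early. The uncovered vertices are then cheap to attach, even under full congestion.

**Lemma 4.** *Fix $\lambda\ge\rho\geq 1$. For an undirected $\lambda$-instance of span at most $\rho$, one can find in polynomial time an integer $M\le\lceil\mathrm{OPT}/\tau\rceil$ and closed walks $W_1,\dots,W_M$ from $s$ that together visit every vertex, such that $W_j$ has $d_j$-length at most $61\,\Phi(\lambda,\rho)\,\tau$.*

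**Proof.** Put $\mu:=\lambda/\rho\ge1$ and $K:=1+\lfloor9\ln\mu\rfloor$, so that $(4/5)^K\le\mu^{-2}$. Root a minimum spanning tree for the lengths $\ell$ at $s$. Let $\omega(v)$ be the length of the road from $v$ to its parent, with $\omega(s)=0$. Then $\omega(V)\le\mathrm{OPT}$.

*Greedy covering.* For a given $M$, perform $K$ rounds. In each round, consider $j=1,\dots,M$ in turn. Use the orienteering algorithm to select a path of $d_j$-length at most $\tau$, counting only the weight of vertices that are not yet covered. We say that this path *belongs to* period $j$. Use the smallest $M\ge 1$ for which the final uncovered weight is at most $M\tau/\mu^2$.

We check that $M=\lceil\mathrm{OPT}/\tau\rceil$ has this property. The vertices visited by an optimal tour during period $j$, endpoints included, lie on a path $P_j^*$ of $d_j$-length at most $\tau$. These paths cover $V$. Let $X$ and $X'$ be the uncovered sets before and after a round. The path selected for period $j$ gains at least $\omega(P_j^*\cap X')/4$. Summing over $j$ gives $\omega(X)-\omega(X')\ge\omega(X')/4$. Hence $\omega(X')\le\frac45\omega(X)$, and the final uncovered weight is at most $(4/5)^KM\tau$. Moreover, $\mathrm{OPT}\le|V|\lambda\rho\tau$, so only polynomially many values of $M$ are tried.

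*Attaching the remaining vertices.* Add the trivial path $(s)$ to period $1$. The parent roads of the uncovered vertices form a forest, each component of which has a covered top vertex. Assign each component to one selected path containing that vertex. Let $b(P)$ be the total length assigned to a path $P$, so that $\sum_Pb(P)\le M\tau/\mu^2$. Let $P^+$ be the walk that follows $P$ and traverses each assigned road twice. The walks $P^+$ visit all vertices.

*Balancing the periods.* Call $P$ *light* if $b(P)\le\tau/\mu$, and *heavy* otherwise. If a light path $P$ belongs to period $j$, then $P^+$ has $d_j$-length at most $\tau+2\lambda\tau/\mu\le3\rho\tau$. We leave it in that period.

There are at most $M/\mu$ heavy paths. Their walks $P^+$ have total free-flow length at most

$$\frac{M\tau}{\mu}+\frac{2M\tau}{\mu^2}\le\frac{3M\tau}{\mu}.$$

Cut each of these walks into pieces by grouping its vertices according to the integer part of their free-flow position along the walk divided by $\tau/\mu$. Discard the roads between groups. This gives at most $M/\mu+3M\le4M$ pieces, each of free-flow length at most $\tau/\mu$. Every piece has $d_j$-length at most $\lambda\tau/\mu=\rho\tau$ for every $j$. Assign at most four pieces to each period.

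Period $j$ now has at most $K+1$ light walks and four pieces. Join them into a closed walk $W_j$ from $s$, using at most $K+6$ connections of $d_j$-length at most $\rho\tau$. The $d_j$-length of $W_j$ is at most

$$(4K+13)\rho\tau\le(17+36\ln\mu)\rho\tau\le61\ln(1+\mu)\,\rho\tau.\qquad\square$$

**Proof of Theorem 3(a).** If $\lambda\ge\rho$, drive $W_j$ during period $j$. The speed-up suffices to complete it within that period.

If $\lambda<\rho$, then $\Phi(\lambda,\rho)\ge\lambda\ln2$, so $\sigma\ge2\lambda$. A doubled minimum spanning tree is then traversed by time $\mathrm{OPT}$. $\square$

### 3.2. The Lower Bound

**Proof of Theorem 3(b).** Use the construction of Section 2.1 with $H=1$, $\Gamma=\rho/4$, and $R=2\lceil\Gamma\rceil$. Let $G_0$ be a single road of length $1$, and let $L=2$. Then $T=2NL$ by (2). Put $\kappa=\max\{1,4\sigma/\rho\}$, and choose $\delta\le\exp(-2\kappa)/2$.

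Replacing all elements of $U$ by equally many copies preserves Lemma 1, so we may assume that $\tau=2|U|/k\ge4\lambda$. All distances $d_j$ are then at most $2\Gamma\tau+2\lambda\le\rho\tau$, as required.

If $\varphi$ is satisfiable, every punctual tour returns by time $T$, by Lemma 2 and because $T$ is a multiple of $\tau$. Suppose that $\varphi$ is unsatisfiable and that some tour with speed-up $\sigma$ returns by time $T$. Lemma 3 gives $p\ge\exp(-2\kappa)/2$. By (5) with $\ell^*\ge L$,

$$\lambda\le4\sigma\exp(2\kappa)\le30\,\sigma\exp(8\sigma/\rho).$$

Writing $y=\sigma/\rho$, we obtain $1+\lambda/\rho\le(1+30y)\exp(8y)\le\exp(38y)$. This contradicts $\sigma<\Phi(\lambda,\rho)/38$. An algorithm that finds punctual tours would therefore decide satisfiability. $\square$

### 3.3. Approximation without Speed-Up

Since traffic repeats daily, additional days can replace additional speed. By Theorem 1, a duration of $\beta\cdot\max\{\mathrm{OPT},T\}$ with $\beta<\lambda$ is out of reach in general, unless $\mathcal P=\mathcal{NP}$. For span $1$, the dependence on $\lambda$ becomes logarithmic.

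**Corollary 2.** *Fix $\lambda\geq1$. For undirected $\lambda$-instances of span at most $1$, a tour of duration $O(\ln(1+\lambda))\cdot\max\{\mathrm{OPT},T\}$, without speed-up, can be found in polynomial time. Unless $\mathcal P=\mathcal{NP}$, no factor below $\ln(1+\lambda)/12$ is possible, even on trees.*

**Proof.** Cut each walk $W_j$ of Lemma 4, as in its proof, into at most $B:=1+\lfloor61\ln(1+\lambda)\rfloor$ pieces of $d_j$-length at most $\tau$. We make $2B$ *passes*. Each pass consists of one preliminary day followed by $\lceil\mathrm{OPT}/T\rceil$ working days. The $j$th period of the working days has the metric $d_j$.

In each of the first $B$ passes, drive one remaining piece of $W_j$, if there is one, during that period, for every odd $j\le M$. In the other passes, do the same for even $j$. Since the span is at most $1$, the preceding period suffices to reach the start of a piece. One final period suffices to return to $s$. The duration is at most

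$$2B(\mathrm{OPT}+2T)+\tau\le(6B+1)\max\{\mathrm{OPT},T\}.$$

For the lower bound, let $\beta<\ln(1+\lambda)/12$. Take the instance of Section 3.2 with $\rho=\sigma=1$, so that $\kappa=4$, and choose $\delta\le\exp(-8\beta)/2$. If $\varphi$ is satisfiable, then $\max\{\mathrm{OPT},T\}=T$. If $\varphi$ is unsatisfiable and some tour has duration at most $\beta T$, then Lemma 3 and (5) give $\lambda\le4\beta\exp(8\beta)$. Hence $1+\lambda\le\exp(12\beta)$, a contradiction. $\square$

## 4. Conclusions and Future Work

Unless $\mathcal P=\mathcal{NP}$, congestion bounded by $\lambda$ multiplies the approximation threshold of the TSP by exactly $\lambda$ on every closed class of networks. The FIFO property, the triangle inequality, and periodicity do not reduce this factor. A better guarantee for a time-dependent method must therefore rest on a further assumption. A small span is one such assumption, and Theorem 3 measures its value up to a constant factor.

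These are worst-case results. In our hard instances, the roads of each site are congested for most of the day. It remains open to determine the threshold when every road has only a few short rush hours, or when congestion is generated at random as in the experiments of [4]. It is also open whether Theorem 3(a) extends to one-way roads, where a spanning tree no longer provides cheap detours.

## Appendix A. The Set System

We use the following form of the hardness of Label Cover, which follows from the PCP theorem and parallel repetition [19,20]; see [10] for regularity. For every $\gamma>0$, there are constants $B,B'$ and a polynomial-time reduction with the following properties. It maps a formula $\varphi$ to a biregular bipartite graph with sides $X,Y$ and to maps $\pi_{xy}\colon\mathbb Z_B\to[B']$, one for each edge. A labeling $\xi$, with values in $\mathbb Z_B$ on $X$ and in $[B']$ on $Y$, *satisfies* an edge $xy$ if $\pi_{xy}(\xi(x))=\xi(y)$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\gamma$ of them.

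**Proof of Lemma 1.** Choose an integer $D\ge1+2/\delta$, and put $\gamma:=\delta/D^4$. Let $U$ consist of all tuples $(y,x_1,\dots,x_D,f)$, where $y\in Y$, each $x_j$ is a neighbor of $y$, and $f\colon[B']\to[D]$ is a map. For $x\in X$ and $b\in\mathbb Z_B$, let $S_{x,b}$ contain the tuples for which $x$ is a neighbor of $y$ and

$$x_{f(\pi_{xy}(b))}=x.$$

Given $f$ and a neighbor $y$ of $x$, this equation holds for a fraction $1/\deg(y)$ of the tuples. By biregularity, $|S_{x,b}|=|U|/|X|$. Set

$$k:=|X|,\qquad A:=\mathbb Z_B,\qquad I:=X\times\mathbb Z_B,\qquad S(a,(x,b)):=S_{x,a+b}.$$

(a) Let $\xi$ satisfy all edges, and put $g(x,b):=\xi(x)-b$. Every branch then receives the sets $S_{x,\xi(x)}$ for all $x\in X$. A tuple $(y,x_1,\dots,x_D,f)$ lies in $S_{x_j,\xi(x_j)}$ for $j=f(\xi(y))$.

(b) Fix $a$ and $J$, and define the lists $\Lambda_x:=\{a+b:(x,b)\in J\}$. Their sizes sum to $|J|$. Choose a tuple of $U$ uniformly at random, and put

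$$\Pi_j:=\pi_{x_jy}(\Lambda_{x_j}),\qquad W:=\sum_{j=1}^D|\Lambda_{x_j}|,\qquad \zeta:=1-\frac1D .$$

The tuple is covered exactly if $j\in f(\Pi_j)$ for some $j$. If the sets $\Pi_j$ are pairwise disjoint, the probability over $f$ that it is uncovered equals $\zeta^{\sum_j|\Pi_j|}\ge\zeta^W$. The uncovered fraction is therefore at least

$$\mathbb E[\zeta^W]-\sum_{j<j'}\mathbb E\bigl[\zeta^W\,\mathbf 1\{\Pi_j\cap\Pi_{j'}\ne\emptyset\}\bigr]. \tag{A1}$$

Put $t:=|J|/k$. Each $x_j$ is uniform in $X$, so $\mathbb E[W]=Dt$. Jensen's inequality and $\ln\zeta\ge-1/(D-1)$ give

$$\mathbb E[\zeta^W]\ \ge\ \exp\Bigl(-t-\frac{t}{D-1}\Bigr)\ \ge\ \exp(-t)-\frac{t\exp(-t)}{D-1}\ \ge\ \exp(-t)-\frac{\delta}{2}.$$

Since $\zeta^n\le D/n$ for $n\ge1$, each term of the sum in (A1) is at most

$$D^2\cdot\mathbb E\left[\frac{\mathbf 1\{\Pi_j\cap\Pi_{j'}\ne\emptyset\}}{|\Lambda_{x_j}|\,|\Lambda_{x_{j'}}|}\right], \tag{A2}$$

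where the fraction is read as $0$ if a list is empty. To bound it, label each $x\in X$ by a uniform member of $\Lambda_x$. Independently, let each $y\in Y$ choose a uniform neighbor $x'$ and a fresh uniform member $b'$ of $\Lambda_{x'}$, and label $y$ by $\pi_{x'y}(b')$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least the expectation in (A2), which is consequently at most $\gamma$. The sum in (A1) is thus at most $D^4\gamma/2=\delta/2$, and the claim follows. $\square$

## References

1. Svensson, O.; Tarnawski, J.; Végh, L.A. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *J. ACM* **2020**, *67*, 37.
2. Arora, S.; Grigni, M.; Karger, D.; Klein, P.; Woloszyn, A. A polynomial-time approximation scheme for weighted planar graph TSP. In Proceedings of SODA, 1998; pp. 33–41.
3. Arora, S. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* **1998**, *45*, 753–782.
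4. Hansknecht, C.; Joormann, I.; Stiller, S. Dynamic shortest paths methods for the time-dependent TSP. *Algorithms* **2021**, *14*, 21.
5. Ichoua, S.; Gendreau, M.; Potvin, J.Y. Vehicle dispatching with time-dependent travel times. *Eur. J. Oper. Res.* **2003**, *144*, 379–396.
6. Cordeau, J.F.; Ghiani, G.; Guerriero, E. Analysis and branch-and-cut algorithm for the time-dependent travelling salesman problem. *Transp. Sci.* **2014**, *48*, 46–58.
7. Saller, S.; Koehler, J.; Karrenbauer, A. A survey of approximability results for traveling salesman problems using the TSP-T3CO definition scheme. *arXiv* **2023**, arXiv:2311.00604.
8. Garg, N.; Khanna, S.; Kumar, A. Hardness of approximation for orienteering with multiple time windows. In Proceedings of SODA, 2021.
9. Zhao, J.; Xiao, M. Directed $k$-tour, $k$-stroll, and orienteering: Constant-factor approximations and the effect of time windows. *arXiv* **2026**, arXiv:2612.20885.
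10. Feige, U. A threshold of $\ln n$ for approximating set cover. *J. ACM* **1998**, *45*, 634–652.
11. Feige, U.; Lovász, L.; Tetali, P. Approximating min sum set cover. *Algorithmica* **2004**, *40*, 219–234.
12. Khot, S.; Lipton, R.J.; Markakis, E.; Mehta, A. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica* **2008**, *52*, 3–18.
13. Halperin, E.; Krauthgamer, R. Polylogarithmic inapproximability. In Proceedings of STOC, 2003; pp. 585–594.
14. Gutfreund, D.; Shaltiel, R.; Ta-Shma, A. If NP languages are hard on the worst-case, then it is easy to find their hard instances. *Comput. Complex.* **2007**, *16*, 412–441.
15. Frederickson, G.N.; Wittman, B. Approximation algorithms for the traveling repairman and speeding deliveryman problems. *arXiv* **2009**, arXiv:0905.4444.
16. Chekuri, C.; Kumar, A. Maximum coverage problem with group budget constraints and applications. In Proceedings of APPROX, 2004; pp. 72–83.
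17. Jansen, K.; Maack, M.; Mäcker, A. Scheduling on (un-)related machines with setup times. *arXiv* **2018**, arXiv:1809.10428.
18. Bansal, N.; Blum, A.; Chawla, S.; Meyerson, A. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. In Proceedings of STOC, 2004; pp. 166–174.
19. Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM* **1998**, *45*, 501–555.
20. Raz, R. A parallel repetition theorem. *SIAM J. Comput.* **1998**, *27*, 763–803.
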